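# A short proof of a corrected selection theorem for high-dimensional local linear regression under convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheung & Lee (2024) select variables in local linear regression by minimising a penalised cross-validation criterion over the bandwidths. Their main theorem asserts selection consistency, the oracle order for active bandwidths and fast divergence of inactive bandwidths. We show that the first two assertions are false as printed, so that no proof at full strength exists. We then give a short proof of a corrected theorem, using a hold-out comparison, convexity and Bernstein's inequality. Selection consistency and divergence are obtained under the original growth conditions on dimension and sparsity. The order of the active bandwidths is obtained only for a fixed regression function, under a condition that is necessary and sufficient. The corrected theorem needs uniform regularity conditions, identifiability and a restricted bandwidth search.

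**MSC2020 subject classifications:** Primary 62G08.

**Keywords and phrases:** Convex loss, cross validation, high-dimensional, local linear regression, variable selection.

## 1. Introduction

A kernel smoother discards a covariate when the corresponding bandwidth is infinite. Cheung & Lee (2024), henceforth CL, turn this into a selection procedure for general convex losses, in dimensions that may grow faster than any power of the sample size. We revisit their main result, Theorem 1, which describes the selected bandwidths.

In fixed dimensions, Hall et al. (2007) show that cross validation smooths out irrelevant covariates, and White et al. (2017) select variables by constraining inverse bandwidths. Lafferty & Wasserman (2008) and Bertin & Lecué (2008) treat local selection in slowly growing dimensions. Yang & Tschernig (1999) study when an optimal bandwidth vector exists for local linear regression. Lee et al. (2026) find the order of a scalar bandwidth chosen by multifold cross validation on a manifold.

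The only argument we know for CL's theorem is their own. It expands the estimator and the criterion over candidate sets of variables. The remainders are controlled by symmetrisation, contraction, U-statistic bounds and the inequalities of Talagrand and Bousquet.

Our argument needs only that the excess cross-validated loss is comparable, up to constants, to the integrated squared error. Hold-out inequalities of this kind appear in Györfi et al. (2002) and Dudoit & van der Laan (2005). The closest precedents are Conn & Li (2017) and Feng & Simon (2019), who allow a continuum of tuning parameters. As in Barron et al. (1999), we let the penalty pay for a weighted union bound. The estimator is then expanded only on the true active set, and only through the scalar equation for its intercept. Our use of convexity follows Pollard (1991) and Fan et al. (1994), and the martingale decomposition of an integrated squared error goes back to Hall (1984).

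The result falls short of the printed theorem. Some shortfall is unavoidable, as Proposition 2 shows, but we do not claim that every added condition is necessary.

Sections 2 and 3 describe the model and the procedure. Section 4 states the results, and Section 5 lists what they leave open. All proofs are in Appendix A, which uses no result of CL.

## 2. Problem setting

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X=(X^{(1)},\dots,X^{(D)})$ has density $f$. The distribution may depend on $n$. For a loss $L(y,t)$, convex and differentiable in $t$, let $m(x)$ minimise $\mathbb E[L(Y,t)|X=x]$. Suppose that $m(x)=m_{\mathcal A}(x_{\mathcal A})$ depends exactly on the coordinates in $\mathcal A$, and put $s=|\mathcal A|\ge1$. We call $m$ *fixed* if $s$ and $m_{\mathcal A}$ do not depend on $n$. The dimension $D$ may still grow in that case.

Define
$$q(y,t)=\partial_tL(y,t),\qquad \eta(t|x)=\mathbb E[q(Y,t)|X=x],$$
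$$v(x)=\partial_t\eta(t|x)\big|_{t=m(x)},\qquad \sigma^2(x)=\operatorname{Var}\{q(Y,m(x))|X=x\}.$$
Thus $\eta(m(x)|x)=0$. For a smoothness bound $\omega\in[1,s^2]$, put
$$N=n^{1/(4+s)},\qquad h_*=(n\omega^2)^{-1/(4+s)},\qquad r_n=\omega^2h_*^4=(nh_*^s)^{-1}.$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(f)$, and $\nabla_d$, $\nabla_{d,d'}$ for partial derivatives. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive constants independent of $n$, $D$, $s$, $x$ and the bandwidths.

## 3. Methodology

Let $K$ be a kernel, rescaled so that $K(0)=1$. For $h\in(0,\infty]^D$, put
$$w_h(x,x')=\prod_{d=1}^DK\Big(\frac{x'_d-x_d}{h_d}\Big),\qquad C_n(h_d)=(nD)^{(\alpha\vee2)-1}e^{-c/h_d},\qquad g(h_d)=\frac1{1+\log(1+h_d^4)},$$
where $c>0$ and $\alpha\ge1$ are constants. Split the sample into a fixed number $V\ge2$ of equal folds $\mathcal S_1,\dots,\mathcal S_V$. Let $\hat m_h^{k}(x)$ be the intercept of a minimiser, chosen measurably from the data outside $\mathcal S_k$, of
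$$\frac{\sum_{j\notin\mathcal S_k}w_h(x,X_j)L\big(Y_j,\beta_0+\beta^\top(X_j-x)\big)}{\sum_{j\notin\mathcal S_k}w_h(x,X_j)}+\sum_{d=1}^DC_n(h_d)|\beta_d|^\alpha. \tag{3.1}$$
The bandwidth vector $\hat h$ minimises
$$\frac1n\sum_{k=1}^V\sum_{i\in\mathcal S_k}L\big(Y_i,\hat m^k_h(X_i)\big)+\lambda_n\sum_{d=1}^Dg(h_d), \tag{3.2}$$
where $r_n/\lambda_n+\lambda_ns\to0$. Minimisation to within $1/n$ suffices. The selected set is $\hat{\mathcal A}=\{d:\hat h_d\le C_0\}$ for a constant $C_0>0$.

This is CL's procedure. We specify the domains of its two minimisations as follows. In (3.1), every coefficient lies in $[-B,B]$ for a constant $B$. For a sufficiently large constant $\kappa\ge1$, depending only on (C1) and (C2) below, let
$$\nu(h)=n\prod_{d=1}^D(1+\kappa/h_d)^{-1}.$$
This is a lower bound for the expected local sample size. We minimise (3.2) over either
$$\mathscr H_n=\Big\{h:\ \sum_dg(h_d)\le\log n,\quad \nu(h)\ge e^{\sqrt{\log n}}\log^2(nD)\Big\}$$
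or its subset
$$\mathscr H_n^\dagger=\{h\in\mathscr H_n:\text{ no }h_d\text{ lies in }(h^\dagger,C_0]\},\qquad h^\dagger=\frac{c}{(\alpha+2)\log(nD)}.$$

**Remark 1.** CL state their theorem without such restrictions, but their appendix uses restrictions of the same kind. It bounds the coefficients and bounds the local sample size from below. It also takes each bandwidth to be either bounded away from zero or so small that $C_n(h_d)$ is negligible. Their bandwidth sets and ours are not nested. Some restriction is needed for a compactly supported kernel, since (3.1) is undefined when a window is empty.

## 4. Theory

Define
$$b_h(x)=\frac{\mathbb E[w_h(x,X)\,q(Y,m(x))]}{\mathbb E\,w_h(x,X)},\qquad T(h)=\sum_{d\in\mathcal A}\{1-g(h_d)\},\qquad G(h)=\sum_{d\notin\mathcal A}g(h_d).$$
The function $b_h$ vanishes when a local constant fit to the population reproduces $m$. The penalty in (3.2) equals $\lambda_n(s-T+G)$. Our assumptions are as follows.

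**(C1)** $K$ is symmetric and Lipschitz, $0\le K\le1$, and $K$ vanishes outside some interval $[-r_K,r_K]$.

**(C2)** $X\in[0,1]^D$, and $\log f$ is $C$-Lipschitz in each coordinate on this cube.

**(C3)** We have $|q(y,t)-q(y,t')|\le L_0(y)|t-t'|$, and $Q(Y)=1+|q(Y,0)|+L_0(Y)$ satisfies $\mathbb E[e^{Q(Y)/C}|X]\le2$. For $t$ in any fixed bounded interval, $\partial_t\eta\gtrsim1$ and $|\partial_t^2\eta|\lesssim1$. Also $\sigma^2\gtrsim1$, and $v$ is $C$-Lipschitz in each coordinate.

**(C4)** $m$ is twice continuously differentiable on the cube, with $|m|\le B-1$, $|\nabla_dm|\le B$ and $\sum_{d,d'}\sup|\nabla_{d,d'}m|\le\omega$.

**(C5)** $\|b_h\|^2\gtrsim1\wedge T(h)$ whenever $\sum_dg(h_d)\le3s$.

Conditions (C3) and (C4) are uniform counterparts of CL's smoothness and tail conditions. They cover normal and logistic regression. Condition (C2) permits dependent covariates.

Condition (C5) says that smoothing over an active variable distorts $m$. CL use a property of this kind without proof, just after their (S.28). It holds automatically for fixed $m$, and it is compatible with growing $s$.

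**Proposition 1.** *Under (C1)–(C4), condition (C5) holds if $m$ is fixed. It also holds, uniformly in $s\ge2$, for squared loss, uniform $X$ and $m(x)=(2\pi)^{-2}\cos(2\pi\sum_{d\in\mathcal A}x_d)$.*

The growth conditions are:

**(B1)** $s^{5/2}=o(N)$;

**(B2)** $\log D=o(N)$;

**(B3)** $\log n\,\log(nD)=o(n\lambda_n)$.

The first two are CL's. They imply (B3) whenever $s\ge2$ or $\lambda_n\ge r_n\log n$.

For the order of the active bandwidths, CL assume (A2′), namely that no $\nabla_{d,d}m$ with $d\in\mathcal A$ vanishes identically. This does not stop the bias terms from cancelling. We use instead the following condition, of the type studied by Yang & Tschernig (1999).

**(N)** If $\gamma_d\ge0$ and $\sum_{d\in\mathcal A}\gamma_d\nabla_{d,d}m\equiv0$, then every $\gamma_d$ is zero.

**Theorem 1.** *Assume (C1)–(C5) and (B1)–(B3), and let $\hat h$ minimise (3.2) over $\mathscr H_n$ or $\mathscr H^\dagger_n$.*

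*(i) $\mathbb P(\hat{\mathcal A}=\mathcal A)\to1$.*

*(ii) Let $m$ be fixed. If (N) holds and the search is over $\mathscr H_n^\dagger$, there are constants $K_0>k_0>0$ such that*
$$\mathbb P\Big(k_0h_*\le\min_{d\in\mathcal A}\hat h_d\le\max_{d\in\mathcal A}\hat h_d\le K_0h_*\Big)\to1. \tag{4.1}$$
*If (N) fails, then $\max_{d\in\mathcal A}\hat h_d/h_*\to\infty$ in probability, for either search set.*

*(iii) There is a constant $m_0>0$ such that*
$$\mathbb P\Big(\min_{d\notin\mathcal A}\log\hat h_d\ge m_0\lambda_n/r_n\Big)\to1.$$
*If $s$ is bounded or $\lambda_n/(r_n\log n)\to\infty$, the bound may be replaced by $m_0\omega^4\lambda_n/r_n$.*

The three parts correspond to those of CL's Theorem 1. Unlike theirs, our part (iii) does not require (A2′).

**Remark 2.** CL print the bound $m_0\omega^4\lambda_n/r_n$ in (iii), whereas their proof ends with $m_0\lambda_n/r_n$. We recover the printed bound in the two cases stated, which include their suggested choice $\lambda_n=1/\log n$.

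The next result concerns the original procedure, with unrestricted coefficients and bandwidths.

**Proposition 2.** *Take $D=2$, squared loss, $\lambda_n=1/\log n$ and $Y=m(X)+\varepsilon$, with $\varepsilon$ standard normal and independent of $X$.*

*(a) Let $X$ be standard normal, or uniform on $[0,1]^2$. Selection consistency fails for at least one of $m(x)=n^{-1}\cos x_1$ and $m(x)=n^{-1}\cos x_2$.*

*(b) Let $X$ be uniform on $[0,1]^2$, let $K$ satisfy (C1), and let $m(x)=x_1^2-x_2^2$. For all $K_0>k_0>0$, the probability in (4.1) tends to zero.*

These models satisfy CL's assumptions, including (A2′), with $\omega=1$ in (a) and $\omega=4$ in (b). In (a), $m$ depends on $n$, as it must in any framework with growing $s$. The uniform version of (a) also shows that (C5) cannot be dropped.

In (b), smoothness of $f$ is understood on its support. CL evidently intend this reading. They simulate uniform designs and discuss the case where $\nabla_df=0$ almost surely, which is impossible for a density smooth on all of $\mathbb R^D$.

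## 5. Conclusion

All three parts of Theorem 1 follow from one comparison with an oracle bandwidth, inequality (A.13) below. The counterexamples show that an identifiability condition and a strengthening of (A2′) are needed.

We have not proved (4.1) for growing $s$ or over all of $\mathscr H_n$. We have not treated unrestricted minimisation, designs outside (C2) or kernels outside (C1). CL's pointwise limit theory, their Theorem 2, is not addressed.

## Appendix A: Proofs

### A.1. Preliminary lemmas

Throughout, $n$ is large. We write $\ell_n$ for a constant multiple of a fixed power of $\log n$, which may change between occurrences, and put $\epsilon_n=\ell_nn^{-9/10}$. Since $\log n=(4+s)\log N$, conditions (B1) and (B2) give
$$s=o(\log n),\quad\log(nD)=o(N),\quad h_*\asymp N^{-1},\quad n^{-4/5}\le r_n=o(N^{-2}),\quad Ne^s\ge e^{2\sqrt{\log n}-4}.$$
The last bound is the arithmetic–geometric mean inequality. In particular, $\epsilon_n=o(r_n)$. We work on the event $\max_iQ(Y_i)\le C\log n$, whose probability tends to one.

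Our only concentration tool is Bernstein's inequality (see Pinelis, 1994). Suppose that martingale differences $U_j$ satisfy $\sum_j\mathbb E_{j-1}|U_j|^p\le p!\,\varsigma^2b^{p-2}/2$ for all integers $p\ge2$, where $\varsigma$ and $b$ are non-random. Then, for $u>0$, with probability at least $1-2e^{-u}$,
$$\max_i\Big|\sum_{j\le i}U_j\Big|\le2(\varsigma\sqrt u+bu).$$

Lemma 1 controls local averages, and Lemma 2 draws deterministic consequences for the fit. Lemma 3 is the hold-out inequality. Lemma 4 evaluates the error near the oracle bandwidth. As there are finitely many folds, we suppress the fold index where possible.

**Local averages.** Put $W(x)=\mathbb Ew_h(x,X)$ and $n'=n-n/V$. For $\phi=\phi(X,Y)$, define
$$E_x\phi=\frac{\mathbb E[w_h(x,X)\phi]}{W(x)},\qquad \hat E_x\phi=\frac{\sum_{j\notin\mathcal S_k}w_h(x,X_j)\phi(X_j,Y_j)}{n'W(x)},\qquad\|\phi\|_x^2=E_x\phi^2.$$
By (C2), the conditional density of each coordinate given the others is $\asymp1$. The conditional mean of the $d$th kernel factor therefore lies between $(1+\kappa/h_d)^{-1}$ and $1\wedge Ch_d$. For large $h_d$, the lower bound uses $K(u)\ge1-C|u|$. Integrating out one factor at a time, and using $1\wedge h_d^{-1}\lesssim g(h_d)$, we get
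$$\nu(h)\le nW(x)\le\nu(h)\exp\Big\{C\sum_dg(h_d)\Big\}. \tag{A.1}$$

Let $h\in\mathscr H_n$, so that every $h_d\ge1/n$. Put $J=\{d:h_d\le10c/\log n\}$. Then $|J|\le2\sum_dg(h_d)$ and $\sum_{d\in J}h_d\lesssim1$. Put $Z_0=1$ and $Z_d=(X^{(d)}-x_d)/h_d$ for $d\in J$. Let $\mathcal W$ be the part of the cube on which $|Z_d|\le r_K$ for all $d\in J$.

Let $\mathcal F$ be the class of functions $\beta_0+\sum_{d\in J}\beta_d(X^{(d)}-x_d)$ with coefficients in $[-B,B]$. They are uniformly bounded on $\mathcal W$.

Under $E_x$, given the other coordinates, $Z_d$ has a bounded density and hence variance $\gtrsim1$. By symmetry of $K$ and the Lipschitz conditions, the conditional means of $Z_d$ and $v(X)Z_d$ are $O(\zeta_d(x))$, where
$$\zeta_d(x)=h_d+\mathbf 1\{x_d\wedge(1-x_d)<r_Kh_d\}.$$
Put $\zeta=\sum_{d\in J}\zeta_d$. For $a=u_0+\sum_{d\in J}u_dZ_d$, taking conditional variances and then the mean gives
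$$\max_{d\in J}|u_d|\lesssim\|a\|_x,\qquad|u_0|\lesssim\{1+\zeta(x)\}\|a\|_x,\qquad\sum_{d\in J\cup\{0\}}|u_d|\le\ell_n\|a\|_x. \tag{A.2}$$

**Cells.** Partition $\mathscr H_n$ into cells according to the integers $\lfloor n^4/h_d\rfloor$, $d=1,\dots,D$. Since $n^{-4}\wedge h_d^{-1}\lesssim n^{-4}g(h_d)\log n$, two vectors in the same cell satisfy
$$\sum_d|1/h_d-1/h_d'|\le n^{-3},\qquad\sup|w_h-w_{h'}|\lesssim n^{-3}. \tag{A.3}$$
Let $k(h)$ be the number of $d\notin\mathcal A$ with $h_d\le n^4$. It is constant on cells, and $k(h)\lesssim G(h)\log n$. Define
$$t(h)=7s\log n+6k(h)\log(nD),\qquad\delta(h)=\{t(h)/\nu(h)\}^{1/2}.$$
At most $(n^5+1)^s(Dn^5)^k$ cells have $k(h)=k$. This count and (B3) give, respectively,
$$\sum_{\text{cells}}e^{-t(h)}\le2/n,\qquad t(h)/n\le o(r_n)+o(\lambda_n)G(h). \tag{A.4}$$
Moreover $t(h)\le\ell_n\log(nD)$. Hence, uniformly on $\mathscr H_n$ and for any choice of $\ell_n$,
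$$\ell_n\delta^2=o(\nu^{-1/2}),\qquad\ell_n\delta\to0. \tag{A.5}$$

**Lemma 1.** *With probability tending to one, for all $h\in\mathscr H_n$, $x\in[0,1]^D$, $d\in J\cup\{0\}$ and $a,a'\in\mathcal F\cup\{m\}$,*
$$|\hat E_x1-1|+\big|(\hat E_x-E_x)Z_dq(Y,a)\big|\le\ell_n\delta,$$
$$\big|(\hat E_x-E_x)Z_d\{q(Y,a)-q(Y,a')\}\big|\le\ell_n\delta\Big(\sup_{\mathcal W}|a-a'|+n^{-1}\Big).$$

*Proof of Lemma 1.* Fix the parameters. Each integrand $\phi$ satisfies $|\phi|\lesssim bQ(Y)$ on $\mathcal W$, with $b=1$ or $b=\sup_{\mathcal W}|a-a'|$. Thus $\mathbb E|w_h\phi|^p\le p!(Cb)^pW(x)$. Bernstein's inequality with $u=t(h)+\ell_n$ bounds the deviation by $\ell_n\delta b$, outside probability $2e^{-t(h)-\ell_n}$.

Within a cell, only $O(\log^2n)$ coordinates are active or have $h_d\le n^4$. Round these coordinates of $x$, and the coefficients of $a$ and $a'$, to multiples of $n^{-5}$. Group the parameters by the rounded values and by $(J,d)$. There are at most $e^{\ell_n}$ groups per cell. By (A.4), the bounds hold simultaneously at one representative of every group.

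Within a group, $w_h$ and $b$ vary by at most $\ell_nn^{-3}$, and $w_h\phi$ varies by at most $\ell_nn^{-3}Q(Y)$. As $W\ge1/n$, the deviations vary by at most $\ell_nn^{-2}\le\ell_n\delta/n$. ∎

Write $\bar h=\max_{d\in\mathcal A}h_d$. Let $I$ be the set of $x$ with $x_d\wedge(1-x_d)\ge r_Kh_d$ for all $d\in\mathcal A$. With $a^*$ the tangent function of $m$ at $x$, define the bias and noise terms
$$\mu(x)=E_x[v(X)\{m(X)-a^*(X)\}],\qquad\xi(x)=\hat E_xq(Y,m(X)).$$

**Lemma 2.** *On the event of Lemma 1, the following hold for all $h\in\mathscr H_n$.*

*(a) If $h'$ is in the cell of $h$, then $\sup_x|\hat m_h(x)-\hat m_{h'}(x)|\le\epsilon_n$.*

*(b) $\|b_h\|^2\lesssim\|\hat m_h-m\|^2+(1+|J|)/\log^2n$.*

*(c) Suppose that $J=\mathcal A$ and $\bar h\le h^\dagger$, and put $\rho=\omega\bar h^2+\ell_n\delta$. Then $|\hat m_h-m|\lesssim\rho(1+\zeta)$, and the fitted slopes satisfy $|\hat\beta_d-\nabla_dm(x)|\lesssim\rho/h_d$ for $d\in\mathcal A$. For $x\in I$,*
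$$\{\hat m_h(x)-m(x)\}E_xv=\mu(x)-\xi(x)+O(\rho^2+\rho s\bar h).$$

Part (a) reduces the search to one bandwidth per cell. Part (b) will exclude false negatives without any expansion of the estimator.

*Proof of Lemma 2.* Let $\hat a^+$ be the affine function fitted in (3.1). Let $\hat a\in\mathcal F$ be obtained by deleting its slopes outside $J$, and put $\Gamma=\sum_{d\notin J}|\hat\beta_d|$. Let $p(\beta)=|\beta|^\alpha$ on $[-B,B]$ and $p=\infty$ elsewhere. Optimality gives
$$-\hat E_x\big[(X^{(d)}-x_d)q(Y,\hat a^+)\big]\big/\hat E_x1\ \in\ C_n(h_d)\,\partial p(\hat\beta_d). \tag{A.6}$$
The left side has modulus at most $H=C(1+\Gamma)\log n$. For $d\notin J$ we have $e^{c/h_d}\le n^{1/10}$, so either $\hat\beta_d=0$ or
$$|\hat\beta_d|^{\alpha-1}\le Hn^{1/10}(nD)^{1-(\alpha\vee2)}.$$
Use $|\hat\beta_d|\le B$ if $\alpha\le2$, and take a root if $\alpha>2$. In both cases $|\hat\beta_d|\le BHn^{1/10}/(nD)$. Summing over $d\notin J$ and solving for $\Gamma$ gives $\Gamma\le\epsilon_n$.

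Replacing $\hat a^+$ by $\hat a$ therefore perturbs (A.6) by at most $h_d\epsilon_n$ for $d\in J$. It perturbs the optimality condition for the intercept by at most $\epsilon_n$. In particular,
$$|\hat E_xq(Y,\hat a)|\le\epsilon_n\quad\text{if }|\hat\beta_0|<B. \tag{A.7}$$
For $a\in\mathcal F$ with slopes $\beta_d$, put $\Pi(a)=(\hat E_x1)\sum_{d\in J}C_n(h_d)|\beta_d|^\alpha$. Multiply the optimality conditions by the coefficients of $\hat a-a$ and add. Convexity and (A.2) yield
$$\hat E_x[q(Y,\hat a)(\hat a-a)]+\Pi(\hat a)-\Pi(a)\le\epsilon_n\|\hat a-a\|_x. \tag{A.8}$$

(a) Let $\hat a'$ be the fit at $h'$ with its slopes outside $J=J(h)$ deleted. By (A.3), $C_n(h'_d)/C_n(h_d)=1+O(n^{-3})$, and the normalised weights of the two fits differ by $O(n^{-2})$ in total. So the bound on $\Gamma$ holds for $h'$ too, and $\hat a'$ satisfies the optimality conditions for $h$ with errors of the sizes above. Thus (A.8) holds with $\hat a'$ in place of $\hat a$, all other symbols still referring to $h$.

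Add the two inequalities, testing each fit against the other. The penalties cancel. With $\Delta=\hat a-\hat a'$, condition (C3), Lemma 1 and (A.2) give
$$\|\Delta\|_x^2\lesssim E_x[\{q(Y,\hat a)-q(Y,\hat a')\}\Delta]\le\epsilon_n\|\Delta\|_x+\ell_n\delta\|\Delta\|_x^2.$$
Hence $\|\Delta\|_x\le\epsilon_n$ by (A.5), and (A.2) bounds the intercept of $\Delta$.

(b) If $|\hat\beta_0|<B$, then (A.7) and Lemma 1 give $|E_x\eta(\hat a|X)|\le1/\log n$. Since $\eta$ is Lipschitz in its first argument,
$$|b_h(x)|\lesssim|\hat m_h(x)-m(x)|+\|\hat a-\hat\beta_0\|_x+1/\log n.$$
This also holds if $|\hat\beta_0|=B$, for then $|\hat m_h(x)-m(x)|\ge1$ while $b_h$ is bounded. Further,
$$\|\hat a-\hat\beta_0\|_x^2\lesssim\frac1{\log^2n}\sum_{d,d'\in J}|E_xZ_dZ_{d'}|\lesssim\frac{|J|\{1+\zeta(x)\}}{\log^2n}.$$
Square the first bound and integrate, using $\mathbb E\zeta(X)\lesssim\sum_{d\in J}h_d\lesssim1$.

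(c) Here $a^*\in\mathcal F$, and $|m-a^*|\lesssim\omega\bar h^2$ on $\mathcal W$. For $d\in\mathcal A$ we have $C_n(h_d)/h_d\le1/n$, so the penalty terms in (A.8) can be absorbed into its right side. Take $a=a^*$ and write $\Delta=\hat a-a^*=u_0+\sum_du_dZ_d$. By (C3) and Lemma 1,
$$C^{-1}\|\Delta\|_x^2-C\omega\bar h^2\|\Delta\|_x\le E_x[\eta(\hat a|X)\Delta]\le\ell_n\delta\|\Delta\|_x.$$
So $\|\Delta\|_x\lesssim\rho$, and (A.2) gives the first two claims.

Since $sh^\dagger\to0$, we have $\rho\to0$, and $\zeta\le s\bar h\to0$ on $I$. Thus (A.7) applies on $I$. Lemma 1 with $a=\hat a$ and $a'=m$ turns it into
$$|\xi(x)+E_x\eta(\hat a|X)|\le\ell_n\delta\rho+\epsilon_n.$$
Taylor's formula gives
$$E_x\eta(\hat a|X)=u_0E_xv+\sum_{d\in\mathcal A}u_dE_x[vZ_d]-\mu(x)+O(\rho^2),$$
and the sum is $O(\rho s\bar h)$. Enlarging the factor $\ell_n$ in the definition of $\rho$ absorbs the term $\ell_n\delta\rho$ into $\rho^2$. Finally, $\epsilon_n$ is absorbed because $\rho^2\ge\bar h^4+(n\bar h)^{-1}\ge n^{-4/5}$. ∎

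Define the integrated error and the excess cross-validated loss by
$$R(h)=\frac1V\sum_k\|\hat m_h^k-m\|^2,\qquad \mathrm{CV}(h)=\frac1n\sum_k\sum_{i\in\mathcal S_k}\big\{L(Y_i,\hat m^k_h(X_i))-L(Y_i,m(X_i))\big\}.$$
By Lemma 2(a), both vary by at most $\epsilon_n$ within a cell.

**Lemma 3.** *With probability tending to one, uniformly on $\mathscr H_n$,*
$$C^{-1}R(h)-o\{r_n+\lambda_nG(h)\}\le \mathrm{CV}(h)\le CR(h)+o\{r_n+\lambda_nG(h)\}.$$

*Proof of Lemma 3.* Fix $h$ and a fold, and condition on the training data. The excess loss $U=L(Y,\hat m_h(X))-L(Y,m(X))$ of a validation point satisfies
$$|U|\lesssim Q(Y)|\hat m_h(X)-m(X)|,\qquad\mathbb EU\asymp\|\hat m_h-m\|^2.$$
By Bernstein's inequality, outside probability $2e^{-t(h)}$, its average over the fold differs from $\mathbb EU$ by at most
$$C\|\hat m_h-m\|\sqrt{t(h)/n}+Ct(h)/n\le\tfrac12\mathbb EU+Ct(h)/n.$$
Apply this at one point of each cell and use (A.4). ∎

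Call a deterministic $h^\circ$ a *comparison vector* if $h_d^\circ=\infty$ for $d\notin\mathcal A$, $h_d^\circ\asymp h_*$ for $d\in\mathcal A$, and $\nu(h^\circ)\gtrsim e^s/r_n$. The choice $h_d^\circ=2e\kappa h_*$ on $\mathcal A$ is an example. For fixed $s$, the third requirement follows from the first two. Every comparison vector belongs to $\mathscr H_n^\dagger$, because $\log(nD)=o(N)$ and $e^s/r_n\ge N^2(Ne^s)/\ell_n$.

**Lemma 4.** *The following statements hold with probability tending to one.*

*(a) For a given comparison vector, $R(h^\circ)\lesssim r_n$.*

*(b) Let $m$ be fixed, and let $\mathscr G=\{h\in\mathscr H_n:\bar h\le h^\dagger,\ G(h)\le C'r_n/\lambda_n\}$ for any constant $C'$. Put*
$$\Phi(h)=\Big\|\sum_{d\in\mathcal A}h_d^2\nabla_{d,d}m\Big\|^2+\Big(n\prod_{d\in\mathcal A}h_d\Big)^{-1}.$$
*Then $R(h)\ge C^{-1}\Phi(h)-o(\bar h^4+r_n)$ uniformly on $\mathscr G$. For a given comparison vector, $R(h^\circ)\le C\Phi(h^\circ)+o(r_n)$, where $C$ does not depend on its choice.*

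*Proof of Lemma 4.* Fix a deterministic $h$ of either kind. Then $J=\mathcal A$, and (A.1) gives $nW\le\theta\nu$ with $\theta=C^s=n^{o(1)}$. Writing $t=t(h)$, we have
$$\theta t=o(nr_n),\qquad t\le\ell_nn^{1/5}. \tag{A.9}$$
For a comparison vector the first bound holds because $t=7s\log n$. On $\mathscr G$ it follows from (A.4), as $\theta$ is bounded there.

Let the subscript $I$ denote integration over $I$ only. Write $\xi=\sum_j\xi_j$, where
$$\xi_j(x)=\frac{\varepsilon_jw_h(x,X_j)}{n'W(x)},\qquad\varepsilon_j=q(Y_j,m(X_j)).$$
Since $w_h\le1$, we have $\mathbb E\|\xi\|_I^2\lesssim1/\nu$. Put $M=\|\mu\|_I^2+\mathbb E\|\xi\|_I^2+1/\nu+r_n$. We claim that, outside probability $4e^{-t}$,
$$\|\mu-\xi\|_I^2=\|\mu\|_I^2+\mathbb E\|\xi\|_I^2+o(M). \tag{A.10}$$

Symmetry of $w_h$ gives $\int w_h(x,X_j)W(x)^{-1}f(x)\,dx\le\theta$. Hence $\|\xi_j\|_I^2\lesssim\theta\varepsilon_j^2/(n\nu)$. For a fixed function $\phi$, write $\langle\xi_j,\phi\rangle_I=\varepsilon_jA(X_j)$. The Cauchy–Schwarz inequality gives
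$$A(X_j)^2\le\frac{\theta}{n'^2}\int_I\frac{w_h(x,X_j)}{W(x)}\phi(x)^2f(x)\,dx.$$
Therefore
$$A^2\lesssim\theta\|\phi\|_I^2/(n\nu),\qquad\mathbb EA(X_j)^2\lesssim\theta\|\phi\|_I^2/n^2. \tag{A.11}$$

Number the training points $1,\dots,n'$ and set $S_i=\mu-\sum_{j\le i}\xi_j$. Then
$$\|S_i\|_I^2=\|\mu\|_I^2+\sum_{j\le i}\|\xi_j\|_I^2-2\sum_{j\le i}\langle\xi_j,S_{j-1}\rangle_I. \tag{A.12}$$
Multiplying the terms of the first sum by $\mathbf 1\{Q(Y_j)\le C\log n\}$ leaves them unchanged on our event, and changes the mean of the sum by $o(1/\nu)$. Bernstein's inequality and (A.9) then give
$$\sum_{j\le n'}\|\xi_j\|_I^2=\mathbb E\|\xi\|_I^2+O\big(\ell_n\theta\sqrt{t/n}\,/\nu\big)+o(1/\nu)=\mathbb E\|\xi\|_I^2+o(M).$$
In the second sum, insert the indicators $\mathbf 1\{\|S_{j-1}\|_I^2\le2M\}$. This produces a martingale. By (A.11), Bernstein's inequality and (A.9), its maximum modulus is at most
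$$C(\theta M)^{1/2}\big\{(t/n)^{1/2}+t(n\nu)^{-1/2}\big\}=o(M).$$
Induction on $i$ in (A.12) shows that all the indicators equal one. This proves (A.10).

(a) Off $I$ we have $\zeta\ge1$. Also $\|\zeta\|^2\lesssim s^2\bar h$. Lemma 2(c) and (A.10) therefore give
$$\|\hat m_{h^\circ}-m\|^2\lesssim\|\mu\|_I^2+1/\nu+o(r_n)+\rho^2(\rho^2+s^2\bar h).$$
Here $\rho^2\lesssim r_n(1+\ell_ne^{-s})$. So the last term is at most $Cr_n(1+\ell_ne^{-s})s^2/N$, which is $o(r_n)$. The first two terms are $O(r_n)$, since $|\mu|\lesssim\omega\bar h^2$.

(b) Now $\nu\asymp n\prod_{d\in\mathcal A}h_d$. The argument for (A.1), applied to $K^2$, gives $\mathbb Ew_h^2\asymp W$. Hence $\mathbb E\|\xi\|_I^2\asymp1/\nu$.

Given the inactive coordinates, $fv$ is constant on the window up to a factor $1+O(\bar h)$. Taylor's formula and symmetry of $K$ give, uniformly on $I$,
$$\mu(x)=\frac{\int u^2K(u)\,du}{2\int K(u)\,du}\,(E_xv)\sum_{d\in\mathcal A}h_d^2\nabla_{d,d}m(x)+o(\bar h^2).$$
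The upper bound follows from the display in (a).

For the lower bound, (A.5) shows that the remainder in Lemma 2(c) is $o(\bar h^2+\nu^{-1/2})$. Integrate the squared error over $I$ and use (A.10). By (A.4), this can be done simultaneously at one point of $\mathscr G$ in each cell meeting $\mathscr G$. Lemma 2(a) and (A.3) extend the bound to all of $\mathscr G$. ∎

### A.2. Proof of Theorem 1

We work on the events of the lemmas. Let $h^\circ$ be a comparison vector, and write $R,T,G,\bar h$ for the values at $\hat h$. Comparing (3.2) at $\hat h$ and $h^\circ$, and using Lemma 3, we obtain
$$C^{-1}R+\tfrac12\lambda_nG\le CR(h^\circ)+\lambda_nT+o(r_n). \tag{A.13}$$
Take first $h_d^\circ=2e\kappa h_*$ on $\mathcal A$, so that $R(h^\circ)\lesssim r_n$.

*Part (i).* By (A.13),
$$G\le2T+Cr_n/\lambda_n. \tag{A.14}$$
Hence $\sum_dg(\hat h_d)=s-T+G\le3s$, and $|J|\le6s=o(\log n)$. Condition (C5), Lemma 2(b) and (A.13) give
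$$1\wedge T\lesssim R+o(1/\log n)\lesssim\lambda_nT+o(1/\log n).$$
But $\lambda_nT\le\lambda_ns(1\wedge T)$ and $\lambda_ns\to0$. So $T=o(1/\log n)$, and then $G\to0$ by (A.14). Thus the active bandwidths tend uniformly to zero and the inactive ones tend uniformly to infinity. This proves (i).

*Part (iii).* If $G\ge1/(20\log n)$, then $T=o(G)$, and (A.14) gives $G\lesssim r_n/\lambda_n$.

Otherwise every inactive bandwidth exceeds $n^4$. Setting all of them to infinity gives a vector in the search set and in the cell of $\hat h$. This lowers the penalty by $\lambda_nG$ and changes $\mathrm{CV}$ by at most $\epsilon_n$. Minimality yields
$$\lambda_nG\le\epsilon_n\le r_n/\omega^4.$$

In both cases $g(\hat h_d)\le G\lesssim r_n/\lambda_n$ for every $d\notin\mathcal A$. Inverting $g$ proves the first bound. If $s$ is bounded, so is $\omega$, and the two bounds are equivalent. If $\lambda_n/(r_n\log n)\to\infty$, then (A.14) gives $G=o(1/\log n)$. Only the second case can then occur, and it supplies the factor $\omega^4$.

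*Part (ii).* Suppose that (N) holds and the search is over $\mathscr H_n^\dagger$. By (i), $\bar h\le h^\dagger$, so $\hat h\in\mathscr G$. The density of $X_{\mathcal A}$ is $\asymp1$. Hence (N) and compactness of the unit simplex give
$$\Big\|\sum_{d\in\mathcal A}\hat h_d^2\nabla_{d,d}m\Big\|\gtrsim\bar h^2.$$
Also $\lambda_nT\le\lambda_ns\bar h^4=o(\bar h^4)$. Lemma 4(b) and (A.13) now yield
$$\bar h^4+\Big(n\prod_{d\in\mathcal A}\hat h_d\Big)^{-1}\lesssim r_n.$$
Thus $\bar h\lesssim h_*$ and $\prod_{d\in\mathcal A}\hat h_d\gtrsim h_*^s$. As $s$ is fixed, (4.1) follows.

Suppose instead that $\sum_d\gamma_d\nabla_{d,d}m\equiv0$ for some nonzero $\gamma\ge0$. Fix $K_0$ and $\tau\in(0,1)$, and take $h^\circ_d=h_*(\tau+A\gamma_d)^{1/2}$ on $\mathcal A$. The first term of $\Phi(h^\circ)$ is $O(\tau^2r_n)$ for every constant $A$. The second is at most $\tau r_n$ when $A$ is large. So $R(h^\circ)\le C\tau r_n$, with $C$ independent of $\tau$.

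On the event $\bar h\le K_0h_*$, we have $\hat h\in\mathscr G$ and $\lambda_nT=o(r_n)$. Lemma 4(b) and (A.13) then give $K_0^{-s}\le C\tau+o(1)$. This is impossible for small $\tau$, so $\mathbb P(\bar h\le K_0h_*)\to0$. ∎

### A.3. Proof of Proposition 1

Let $m$ be fixed. We use the usual symmetrisation of a Dirichlet form, with an exponential weight to absorb the nonlinearity of $\eta$.

By (C3), $\log\partial_t\eta$ is $C_1$-Lipschitz in $t\in[-B,B]$ for some $C_1$. Hence
$$\eta(t|x)=v(x)\{t-m(x)\}e^\vartheta,\qquad|\vartheta|\le C_1|t-m(x)|.$$
Put $\psi=v\,e^{(2C_1+1)m}$. If $\Delta=m(x)-m(x')\ge0$, then
$$\psi(x)\eta(m(x)|x')+\psi(x')\eta(m(x')|x)\ge v(x)\psi(x')\Delta\big(e^{(C_1+1)\Delta}-e^{C_1\Delta}\big)\gtrsim\Delta^2.$$
By symmetry, the left side is $\gtrsim\Delta^2$ for either sign of $\Delta$. Integrate it against $w_h(x,x')f(x)f(x')$ to obtain $2\int\psi Wb_hf$. By (A.1), $\sup W\lesssim\inf W$ when $\sum_dg(h_d)\le3s$. Therefore
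$$\|b_h\|\gtrsim\int E_x\{m(X)-m(x)\}^2f(x)\,dx.$$

For $d\in\mathcal A$, choose a cube in $(0,1)^s$ on which $|\nabla_dm|\gtrsim1$, and let $x_{\mathcal A}$ lie in its central half. Take a box inside this cube, centred at $x_{\mathcal A}$, whose sides are small constant multiples of $1\wedge h_{d'}$, $d'\in\mathcal A$. By (C1) and (C2), the law of $X_{\mathcal A}$ under $E_x$ dominates a constant multiple of the uniform law on this box. Varying coordinate $d$ shows that $E_x\{m(X)-m(x)\}^2\gtrsim(1\wedge h_d)^2$. Consequently
$$\|b_h\|^2\gtrsim\max_{d\in\mathcal A}(1\wedge h_d)^4\ge T(h)/s,$$
which proves (C5).

For the second assertion, normalise the loss so that $b_h=m-Pm$, where $P\phi(x)=E_x\phi(X)$. The operator $P$ factorises over the coordinates. With $\chi_d=e^{2\pi ix_d}$ and $\chi=\prod_{d\in\mathcal A}\chi_d$,
$$8\pi^2\langle b_h,\chi\rangle=1-\prod_{d\in\mathcal A}\langle P\chi_d,\chi_d\rangle-\prod_{d\in\mathcal A}\langle P\bar\chi_d,\chi_d\rangle.$$
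For $s\ge2$, the Cauchy–Schwarz and Bessel inequalities bound the sum of the moduli of the two products by $\prod_d\|P\chi_d\|$. Under $E_x$, the density of $X^{(d)}$ is at most $C/(1\wedge h_d)$. Hence $|P\chi_d|^2\le1-C^{-1}(1\wedge h_d)^2$. It follows that $\|b_h\|\gtrsim1\wedge\sum_{d\in\mathcal A}h_d^2$. This implies (C5), because $T(h)\le\sum_{d\in\mathcal A}h_d^4$. ∎

### A.4. Proof of Proposition 2

(a) We use Le Cam's two-point argument. The Kullback–Leibler divergence between the two laws of the sample is at most $2/n$, so their total variation distance tends to zero. Their active sets differ, so no selector is consistent under both.

(b) Conditions (C1)–(C5) hold with $B=3$, and (N) fails with $\gamma=(1,1)$. Uniformly over $h_1,h_2\asymp h_*$, we have $\rho\le\ell_nh_*^2$. By Lemma 2(c), with probability tending to one, every constrained minimiser of (3.1) at such bandwidths lies in the interior of $[-3,3]^3$. By convexity, the constrained and unconstrained minimisers then coincide.

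Suppose that the unrestricted $\hat h$ lies in $[k_0h_*,K_0h_*]^2$. It then belongs to $\mathscr G$ and satisfies (A.13) for any given comparison vector. The last two paragraphs of Section A.2 show that this event has probability tending to zero. ∎
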